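\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{Neural Trees are not Infinitely Wide Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep ReLU network of bounded path norm has two standard infinite-width models. In a neural tree, every neuron has its own predecessors. In a mean-field network, all neurons of a layer share the same predecessors. E, Ma, Wojtowytsch and Wu asked whether the two models represent the same functions. We prove that they do not, for every number $L\geq2$ of hidden layers and every input dimension $d\geq5$. The networks are not even dense in the tree space, and a uniform limit of finite networks of bounded path norm need not be a mean-field network of the same depth. The proof writes both spaces as reproducing kernel chains, which differ only in the topology on their parameters.

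\textbf{keywords:} Neural networks, Reproducing Kernel Banach Spaces, Weight sharing, Mean-field limit
\end{abstract}

\section{Introduction}
The theory of wide deep networks uses different models for different purposes. Approximation theory uses neural trees, because their unit balls are compact. The analysis of training uses mean-field networks, because they have weights on which a gradient flow can act. For finite networks the distinction is harmless: a network can be unfolded into a tree, and a tree is a sparse network. It has been an open question whether this remains true at infinite width.

Heeringa, Spek and Brune \cite{HSB} describe depth by chaining kernels. A neuron is indexed by the function that it receives, which is a vector in the Banach space of the previous layer. On a finite data set these vectors have a finite basis, and expanding them in it lets all neurons share one previous layer.

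Our starting point is that this argument extends to a countable spanning set, and no further. Neurons can share their predecessors exactly when their inputs lie, up to a null set, in a \emph{separable} subspace. The question is then whether some function forces every one of its representations to use a non-separable family of neurons. We construct such a function.

\subsection{Related work}
We first recall the case of one hidden layer, where the two models coincide, and then turn to deeper networks.

\subsubsection{Shallow neural networks}
With one hidden layer both models give the Barron space. Its norm can be described by the Radon transform \cite{Ongie}, and its approximation rates and metric entropy are well understood \cite{Bach,SX}. The possible singularities of a Barron function are restricted, which separates one hidden layer from two \cite{Ongie,EWpoint}. We also argue through singularities. An isolated singularity of a finite network cannot serve our purpose, however, since both models contain all finite networks.

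\subsubsection{Deep neural networks}
E and Wojtowytsch \cite{EW} introduced the neural tree spaces $\W^L$ and the arbitrarily wide networks on general index spaces, whose union we denote by $\N^L$. They proved that $\N^L\subseteq\W^L$. The survey \cite{EMWW} notes that the inclusion may be proper and records the problem: ``It is, however, still unclear whether the tree-like space and the space of arbitrarily wide neural networks on sufficiently expressive index spaces agree.''

Both models remain in use. Shared layers underlie the mean-field limits of Nguyen and Pham \cite{NP} and the Neural Hilbert Ladders of Chen \cite{Chen}. The deep variation spaces of Nakhleh and Nowak \cite{NN} are of tree type, and that paper shows that depth adds no new functions in one variable. Maiale \cite{Maiale} improves norm-constrained approximation rates by using a second hidden layer to vary the amplitude along a ridge. We use an iterated form of this idea in Section~\ref{sec:generic}. The closest work is the weight sharing theorem of \cite{HSB} for finite domains. To our knowledge, no function in $\W^L\setminus\N^L$ was known for any $L$ or $d$.

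\subsection{Our contribution}
We identify $\N^L$ with the kernel chain whose measures are Radon in the norm topology (Theorem~\ref{thm:sharing}). The tree space is the same chain with the uniform topology. This description leads to our main result, which Theorem~\ref{thm:main} states in quantitative form.

\begin{theorem}\label{thm:summary}
Let $X\subset\R^d$ be compact with non-empty interior. If $L\geq2$ and $d\geq5$, or if $L=2$ and $d\geq3$, then $\N^L\neq\W^L$. Moreover, the quotient of $\W^L$ by the norm closure of $\N^L$ is not separable.
\end{theorem}

The separating functions have the form
\begin{equation}\label{eq:f}
f_\nu(x,y,z)=\int_T\sigma\big(x-u(z)-|y-t|\big)\,d\nu(t),
\end{equation}
where $\sigma$ is the ReLU, $T$ is a thin Cantor set and $\nu$ has no atoms. For $L=2$ one can take $u(z)=z^2$. For fixed $z$, each integrand has a corner at $(u(z),t)$. We choose $u$ so that only neurons in the last hidden layer can locate these points. Such a neuron can create the corner only if its input has a kink at $t$. A separable family of inputs has only countably many kinks, and these carry no mass under $\nu$.

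\section{Trees and Networks as Kernel Chains}
This section defines the two spaces and shows that they arise from the same kernel. It ends with a regularity property that both inherit along the chain.

\subsection{The two models}
Let $X\subset\R^d$ be compact. Lipschitz constants refer to the maximum norm, and $\|\mu\|$ is the total variation of a measure. Let $\W^0$ be the affine functions $\mathbf x\mapsto w\cdot\mathbf x+b$ on $X$, normed by the least value of $|w|_1+|b|$.

Let $U$ be the unit ball of a Banach space continuously embedded in $C(X)$. The neural link of \cite{HSB} has the kernel $(\mathbf x,g)\mapsto\sigma(g(\mathbf x))$ on $X\times U$. It generates the functions
\begin{equation}\label{eq:link}
f=\int_U\sigma(g)\,d\mu(g),\qquad \|f\|:=\inf\|\mu\|,
\end{equation}
where $\mu$ is a signed Radon measure and the infimum is over all representations of $f$. These functions form a Banach space, as a quotient of a space of measures. The word ``Radon'' requires a topology on $U$, and there are two natural choices.

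\begin{definition}
The tree space $\W^L$ is obtained from $\W^{L-1}$ by \eqref{eq:link}, with the topology of uniform convergence on $U$. The space $\B^L$ is obtained from $\B^{L-1}$ by \eqref{eq:link}, with the norm topology on $U$, starting from $\B^0=\W^0$.
\end{definition}

The unit ball $U^L$ of $\W^L$ is compact in $C(X)$, consists of $1$-Lipschitz functions, and is the closed convex hull of $\pm\sigma(U^{L-1})$ \cite[Section 2]{EW}. By induction, $\B^L\subseteq\W^L$ with $\|\cdot\|_{\W^L}\leq\|\cdot\|_{\B^L}$. Also $\B^1=\W^1$, since $\W^0$ is finite-dimensional. The identity $g=\sigma(g)-\sigma(-g)$ embeds each space continuously in the next one of its chain.

\begin{definition}
A network with $L$ hidden layers consists of probability spaces $(\Theta_\ell,\pi_\ell)$ for $1\leq\ell\leq L$, a measurable family of affine functions $(g^1_\theta)_{\theta\in\Theta_1}$, and measurable weights $a^\ell:\Theta_{\ell+1}\times\Theta_\ell\to\R$, where $\Theta_{L+1}$ is a single point. Put $P^1(\theta)=\|g^1_\theta\|_{\W^0}$ and
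\begin{equation}
g^{\ell+1}_\theta=\int a^\ell(\theta,\theta')\sigma(g^\ell_{\theta'})\,d\pi_\ell(\theta'),\qquad
P^{\ell+1}(\theta)=\int|a^\ell(\theta,\theta')|P^\ell(\theta')\,d\pi_\ell(\theta').
\end{equation}
The output is $g^{L+1}$ and the path norm is $P^{L+1}$. The space $\N^L$ consists of the outputs of all networks of finite path norm, on arbitrary index spaces, normed by the infimum of the path norm.
\end{definition}

Neurons with $P^\ell(\theta)=\infty$ do not contribute to a network of finite path norm, so we assume that there are none.

\subsection{Weight sharing is separability}
The next theorem extends the shared-basis argument of \cite{HSB} to infinite domains and provides its converse.

\begin{theorem}[Weight Sharing]\label{thm:sharing}
For all $L\geq1$, $\N^L=\B^L$ with equal norms.
\end{theorem}
\begin{proof}
We use induction on $L$, with the convention $0/0=0$. For $L=1$ the two constructions below apply directly, because the inputs of the neurons are affine.

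Take a network with $L\geq2$ hidden layers. A product-measurable function is measurable with respect to countably generated $\sigma$-algebras. Hence $\theta\mapsto a^{L-1}(\theta,\cdot)P^{L-1}$ takes values in a separable subspace of $L^1(\pi_{L-1})$, and it is Borel by Fubini's theorem. The map $b\mapsto\int b\,\sigma(g^{L-1}/P^{L-1})\,d\pi_{L-1}$ is a linear contraction from $L^1(\pi_{L-1})$ to $\N^{L-1}=\B^{L-1}$. So $\theta\mapsto g^L_\theta/P^L(\theta)$ is a Borel map into a closed separable subset of the unit ball of $\B^{L-1}$. The push-forward of $a^LP^L\pi_L$ under this map is Radon. It represents the output, and its total variation is at most the path norm.

Conversely, let $\mu\neq0$ be Radon on the unit ball of $\B^{L-1}$. It is concentrated on a closed separable subspace $E\neq\{0\}$. Fix $0<\epsilon<1$ and a sequence $(e_j)$ that is dense in the unit sphere of $E$. Given $g\in E$, subtract $\|g\|e_j$ for the first $j$ that leaves a remainder of norm at most $\epsilon\|g\|$, and repeat with the remainder. This gives Borel coefficients with
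\[
g=\sum_jc_j(g)e_j,\qquad\sum_j|c_j(g)|\leq\|g\|/(1-\epsilon).
\]
Each $e_j$ is the output of a network with $L-1$ hidden layers and path norm at most $1+\epsilon$. Place these networks side by side, giving the index spaces of the $j$th one mass $2^{-j}$ and multiplying its weights $a^\ell$ by $2^j$. Index layer $L$ by $g\in E$, with probability $|\mu|/\|\mu\|$. Connect neuron $g$ to the $j$th network by $c_j(g)$ times the output weights of that network, and give it the output weight $\|\mu\|\,d\mu/d|\mu|$. The result computes \eqref{eq:link} and has path norm at most $\|\mu\|(1+\epsilon)/(1-\epsilon)$.
\end{proof}

\subsection{Convex control}
We call a function $h$ on a cube \emph{$K$-controlled} if there is a function $V$, its control, such that $V\pm h$ are convex and both $h$ and $V$ are $K$-Lipschitz. Then $V$ is convex, $h$ has directional derivatives at interior points, and the derivative of $h$ along any segment has bounded variation.

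\begin{lemma}\label{lem:control}
If $g$ is $K$-controlled, then $\sigma(g)$ is $3K$-controlled. If $\Phi$ is a smooth map from a cube into $X$ and $h\in U^L$, then $h\circ\Phi$ is $3^LK_0$-controlled. Here $K_0$ depends only on the cube and the $C^2$ norm of $\Phi$, and $K_0=1$ if $\Phi$ is affine and $1$-Lipschitz.
\end{lemma}
\begin{proof}
If $V$ controls $g$, then $\sigma(g)+V=\max(V+g,V)$ is convex, so $\sigma(g)+2V$ controls $\sigma(g)$. For $L=0$, a multiple of $|\cdot|_2^2$ is a control, and $0$ is one if $\Phi$ is affine. The set of $K$-controlled functions is convex and symmetric, and it is closed under uniform limits by the Arzel\`a--Ascoli theorem. The claim follows by induction.
\end{proof}

\section{Corners along a Cantor Set}
In this section we work in the square $S=[-1,1]^2$, with coordinates $(x,y)$. We first construct measures that detect the corners in \eqref{eq:f}. We then determine where a single neuron can contribute to them.

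\subsection{Measuring corners}
Let $\rho_0=1/8$ and $0<\rho_n\leq16^{-n}\rho_{n-1}$ for $n\geq1$. We call
\[
T=\Big\{\sum_{i\geq0}e_i\rho_i:e_i\in\{0,1\}\Big\}
\]
a \emph{lacunary Cantor set}. For $t\in T$, let $c_n(t)$ be the partial sum over $i<n$, so that $0\leq t-c_n(t)\leq2\rho_n$. The set $T_n$ of these \emph{centres} has $2^n$ points, at mutual distances of at least $\rho_{n-1}/2$. We take $n\geq2$ and use the intermediate scale
\begin{equation}\label{eq:scales}
r=r_n:=4^{-n}\rho_{n-1},\qquad\text{for which }|t-c_n(t)|\leq2\cdot4^{-n}r.
\end{equation}
Every centre $c\neq c_n(t)$ satisfies $|c-t|\geq\rho_{n-1}/4=4^{n-1}r$.

For $h\in C(S)$, $c\in T_n$ and $(x,y)\in S$, define the mixed difference
\[
D_{n,c}h(x,y)=\frac{h(rx,c+ry)-h(rx,c)-h(0,c+ry)+h(0,c)}{r},
\]
and the measures
\[
m_n(h)=\sum_{c\in T_n}\|D_{n,c}h\|_\infty\,\delta_c,\qquad
\omega_n(h)=\sum_{c\in T_n}\big(D_{n,c}h(-1,-1)-D_{n,c}h(1,1)\big)\delta_c.
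\]
The map $\omega_n$ is linear, and $|\omega_n(h)|\leq2m_n(h)$.

\begin{lemma}\label{lem:measure}
If $h$ is $K$-controlled, then $\|m_n(h)\|\leq30K$. If $\nu$ is a finite signed measure on $T$ and $F_\nu(x,y)=\int\sigma(x-|y-t|)\,d\nu(t)$, then $\omega_n(F_\nu)\to\nu$ weakly.
\end{lemma}
\begin{proof}
Let $V$ be convex and $K$-Lipschitz, and put $R=\rho_{n-1}/4$. Let $s_c^-$ and $s_c^+$ be the secant slopes of $V(0,\cdot)$ over $[c-R,c]$ and $[c,c+R]$. The corresponding slopes of $V(rx,\cdot)$ differ from these by at most $2Kr/R$. By convexity, they enclose the secant slope of $V(rx,\cdot)$ between $c$ and $c+ry$. Hence
\[
\|D_{n,c}V\|_\infty\leq s_c^+-s_c^-+4Kr/R.
\]
The intervals $[c-R,c+R]$ have disjoint interiors, so $\|m_n(V)\|\leq2K+16K2^{-n}\leq10K$. The first claim follows by writing $h=(V+h)-V$.

For $\nu=\delta_t$, the function $F_\nu$ vanishes on $[-r,r]\times[c-r,c+r]$ unless $c=c_n(t)$. At that centre \eqref{eq:scales} gives the coefficient $1+O(4^{-n})$ in $\omega_n$, uniformly in $t$. Integrating over $t$ proves the second claim.
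\end{proof}

\subsection{The effect of one neuron}
\begin{definition}
A controlled function $h$ on $S$ is \emph{tame} if $\|m_n(h)\|\to0$ and $h(\cdot,t)$ is differentiable at $0$ for every $t\in T$.
\end{definition}

Affine functions are tame. By Lemma~\ref{lem:measure} and dominated convergence, an integral of $K$-controlled tame functions against a finite measure is tame.

Tameness is a Borel condition on $K$-controlled functions in the uniform topology. Indeed, $\|m_n(h)\|$ is continuous in $h$. Differentiability fails exactly when, for some rational $a\in(0,1)$, there is $t\in T$ with $|h(s,t)+h(-s,t)-2h(0,t)|\geq as$ for all $s\in[0,a]$. For each $a$ this is a closed condition, since $T$ is compact.

A \emph{kink} of a function of one variable is a point where its one-sided derivatives differ.

\begin{lemma}\label{lem:neuron}
Let $g$ be tame, and put $\gamma=g(0,\cdot)$ and $Z=\{t\in T:\gamma(t)=0\}$.
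\begin{enumerate}
\item[(a)] If $\partial_xg(0,t)=0$ for all $t\in Z$, then $\sigma(g)$ is tame.
\item[(b)] In all cases, every weak limit point of $|\omega_n(\sigma(g))|$ is concentrated on the kinks of $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be $K$-controlled. Call $c\in T_n$ \emph{active} if $|\gamma(c)|\leq Kr$. Let $l_c$ be the Lipschitz constant of $\gamma$ on $I_c=[c-r,c+r]$, and put $\kappa_n=\sum_{c\text{ active}}l_c\delta_c$. If $c$ is not active, then $g$ has constant sign on $[-r,r]\times I_c$, so $D_{n,c}\sigma(g)$ equals $D_{n,c}g$ or $0$. For every $c$,
\[
|D_{n,c}\sigma(g)(x,y)|\leq\frac{|g(rx,c+ry)-g(rx,c)|+|\gamma(c+ry)-\gamma(c)|}{r}\leq\|D_{n,c}g\|_\infty+2l_c.
\]
Therefore
\begin{equation}\label{eq:dominate}
m_n(\sigma(g))\leq m_n(g)+2\kappa_n.
\end{equation}

\emph{Step 1: the limit points are atomic.} Let $\beta=|\gamma''|$, a finite measure on $(-1,1)$. For an open interval $I$ we claim that
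\begin{equation}\label{eq:interval}
\sum_{c\text{ active},\ I_c\subset I}l_c\leq3\beta(I)+\|\gamma'\|_{L^\infty(I)}+4K2^{-n}.
\end{equation}
This is clear if the sum has at most one term. Otherwise, pair each centre in the sum with the next one, and the last with its predecessor. Between two paired centres, the mean of $\gamma'$ has modulus at most $2Kr/(\rho_{n-1}/2)=4K4^{-n}$. Thus $l_c\leq\beta(J_c)+4K4^{-n}$, where $J_c$ is the convex hull of their two intervals. No point lies in more than three of the $J_c$, which proves \eqref{eq:interval}.

In particular, the $\kappa_n$ are bounded. Any weak limit point $\kappa$ is supported on $Z$ and satisfies $\kappa(I)\leq3\beta(I)+\|\gamma'\|_{L^\infty(I)}$. Let $Z_0$ be the set of $t\in Z$ at which both one-sided derivatives of $\gamma$ vanish. If $I$ meets $Z_0$, then $\|\gamma'\|_{L^\infty(I)}\leq\beta(I)$. Applying this to the components of open sets containing $Z_0$ gives $\kappa(Z_0)\leq4\beta(Z_0)$.

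The variation measure of a BV function gives no mass to the continuity points at which the function equals zero \cite[Proposition 3.92]{AFP}. Hence $\beta(Z_0)=0$. Each point of $Z\setminus Z_0$ is isolated in $Z$ from at least one side, so $Z\setminus Z_0$ is countable. By \eqref{eq:dominate}, all limit points of $m_n(\sigma(g))$ and $|\omega_n(\sigma(g))|$ are concentrated on this countable set.

\emph{Step 2: only one centre contributes to an atom.} For $t\in Z$ we claim that
\begin{equation}\label{eq:single}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\kappa_n\big((t-\delta,t+\delta)\setminus\{c_n(t)\}\big)=0.
\end{equation}
Consider the centres to the right of $t$; the left side is treated in the same way. If $\gamma'(t+)=0$, then \eqref{eq:interval} bounds their mass by $4\beta((t,t+2\delta))+o(1)$, and the first term tends to zero with $\delta$. If $\gamma'(t+)\neq0$, then $|\gamma(c)|\geq a|c-t|\geq a4^{n-1}r$ for some $a>0$ and all these centres, provided that $\delta$ is small. None of them is active for large $n$.

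\emph{Step 3: the remaining centre.} Let $G$ be the directional derivative of $g$ at $(0,t)$, where $t\in Z$. By \eqref{eq:scales} and the Lipschitz property,
\[
g(rx,c_n(t)+ry)/r\longrightarrow G(x,y)\quad\text{uniformly on }S.
\]
Tameness implies that $G(x,y)=G(x,0)+G(0,y)=x\,\partial_xg(0,t)+G(0,y)$.

In case (a), $\sigma(G)$ does not depend on $x$, so $\|D_{n,c_n(t)}\sigma(g)\|_\infty\to0$. By \eqref{eq:dominate} and \eqref{eq:single}, no limit point of $m_n(\sigma(g))$ has an atom. Step 1 then gives $\|m_n(\sigma(g))\|\to0$. The hypothesis also makes $\sigma(g(\cdot,t))$ differentiable at $0$ for all $t\in T$.

For (b), suppose that $t$ is not a kink of $\gamma$. Then $G$ is linear, and $\sigma(G)=G/2+|G|/2$ is the sum of a linear and an even function. Its mixed differences at $(1,1)$ and $(-1,-1)$ agree. So the coefficient of $\omega_n(\sigma(g))$ at $c_n(t)$ tends to zero, and no limit point has an atom at $t$.
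\end{proof}

\section{Graphs that Lower Layers Cannot Locate}\label{sec:generic}
This section constructs a function $u$ for which Lemma~\ref{lem:neuron}(a) applies in all hidden layers but the last. We bound the entropy of each space in the chain, and then show that the next space contains random functions that exceed this bound.

An invertible affine change of the input preserves both chains up to equivalent norms. We may therefore assume from now on that $X\supseteq[-2,2]^d$. We write inputs as $(x,y,z)$, with $z\in\R^q$ and $q\in\{1,3\}$. Functions that we construct do not depend on any further coordinates, and in evaluations those coordinates are set to zero.

\begin{definition}
A continuous function $u:[0,1]^q\to[-1,1]$ is \emph{$\ell$-generic for $T$} if the following holds for every $g\in\W^\ell$. For almost every $z$, there is no $t\in T$ such that $g(\cdot,t,z)$ vanishes at $u(z)$ and has a non-zero one-sided derivative there.
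\end{definition}

For $q=1$, the function $u(z)=z^2$ belongs to $\B^1$ and is $0$-generic for every lacunary $T$. Indeed, $T$ is a Lebesgue null set, and preimages of null sets under non-constant polynomials are null. In the rest of this section $q=3$. We use the exponents
\begin{equation}
p_0=0,\qquad p_1=1,\qquad p_{\ell+1}=\frac{6}{7-2p_\ell}\quad(\ell\geq1).
\end{equation}
They increase strictly and remain below $3/2$.

\subsection{Entropy along the chain}
We need two classical results, in which the constants depend on the stated bounds.
\begin{itemize}
\item The uniformly bounded, uniformly Lipschitz convex functions on a cube in $\R^3$ have a $\delta$-net in the uniform norm of cardinality $\exp(O(\delta^{-3/2}))$ \cite{Br}.
\item A convex body of bounded diameter in $\R^4$ contains a polytope with $O(\delta^{-3/2})$ vertices within Hausdorff distance $\delta$ of it \cite{BI}.
\end{itemize}
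We combine them with Maurey's sampling argument on several scales, a method familiar from the entropy of convex hulls \cite{CKP}.

\begin{lemma}\label{lem:entropy}
Let $\Phi:[-1,2]^3\to X$ be smooth, let $Q\subset(-1,2)^3$ be a closed cube, and let $p>p_\ell$. For $0<\epsilon<1$, the class $U^\ell\circ\Phi$ has an $\epsilon$-net in $C(Q)$ of cardinality at most $\exp(C\epsilon^{-p})$. The constant $C$ depends on $\Phi$ only through a bound on its $C^2$ norm.
\end{lemma}
\begin{proof}
The case $\ell=0$ holds because $\W^0$ is finite-dimensional. Assume the claim for $\ell$ on a slightly larger cube $Q'\subset(-1,2)^3$ that contains $Q$ in its interior. Take $p\in(p_\ell,3/2)$, with $p<1$ if $\ell=0$. Let $b$ be large and $\delta=b^{-2/3}$.

\emph{Step 1: interpolation schemes.} Let $V$ be convex on $Q'$, with values and Lipschitz constant bounded by a constant. Apply the polytope theorem to a truncation of its epigraph. This gives $O(b)$ nodes $z_j\in Q'$ such that every $z\in Q$ has convex weights $\lambda_j$ with
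\[
\Big|z-\sum_j\lambda_jz_j\Big|_2\leq\delta,\qquad\sum_j\lambda_jV(z_j)\leq V(z)+\delta.
\]
Add the corners of $Q'$ to the nodes. Since $Q$ lies in the interior of $Q'$, moving a total weight $O(\delta)$ to the corners makes the barycentre exactly $z$. With the new weights $\lambda_j(z)$, put
\[
\Delta_zh=\sum_j\lambda_j(z)h(z_j)-h(z).
\]
Then $\Delta_zV\leq C\delta$, and $\Delta_z$ is non-negative on convex functions. Fix one such scheme for each element of a $\delta$-net of the functions $V$. We obtain $\exp(O(b))$ schemes, and each $V$ satisfies $\sup_{z\in Q}\Delta_zV\leq C\delta$ for one of them.

\emph{Step 2: choosing a scheme.} By density it suffices to cover the finite sums $f=\sum_ia_i\sigma(g_i)$ with $\sum_i|a_i|=1$ and $g_i\in U^\ell\circ\Phi$. Put $\epsilon_m=2^{-m}$ and $M=\lfloor p^{-1}\log_2b\rfloor$. For $1\leq m\leq M$, let $g_{m,i}$ approximate $g_i$ in a fixed $\epsilon_m$-net in $C(Q')$, contained in $U^\ell\circ\Phi$. Put $g_{0,i}=0$ and
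\[
v_{m,i}=\operatorname{sign}(a_i)\big(\sigma(g_{m,i})-\sigma(g_{m-1,i})\big),\qquad f_m=\sum_i|a_i|v_{m,i}.
\]
Then $\|f-\sum_{m=1}^Mf_m\|_{C(Q')}\leq2b^{-1/p}$.

Let $V_{m,i}$ be a control of $\sigma(g_{m,i})$ from Lemma~\ref{lem:control}, normalised to vanish at a fixed point. Choose a scheme for
\[
V(z)=|z|_2^2+\frac1{M+1}\sum_{m=0}^M\sum_i|a_i|V_{m,i}(z).
\]
Every summand is convex. Hence $\sum_j\lambda_j(z)|z_j-z|_2^2\leq C\delta$ and $\sum_i|a_i|\Delta_zV_{m,i}\leq CM\delta$. Moreover, $|\Delta_z\sigma(g_{m,i})|\leq\Delta_zV_{m,i}$, and the $v_{m,i}$ are uniformly Lipschitz and bounded by $C\epsilon_m$. It follows that
\begin{equation}\label{eq:moments}
|\Delta_zv_{m,i}|\leq C\min(\epsilon_m,\sqrt\delta),\qquad
\sum_i|a_i||\Delta_zv_{m,i}|\leq CM\min(\epsilon_m,\delta).
\end{equation}

\emph{Step 3: sampling.} Let $\hat f_m$ be the average of $\lceil b\epsilon_m^p\rceil$ independent samples of $v_{m,i}$, drawn with probabilities $|a_i|$. Since $b\epsilon_m^p\geq1$, these averages belong to a fixed set of cardinality $\exp(O(b))$. Take a grid in $Q$ of mesh $b^{-1/p}$. By \eqref{eq:moments}, Bernstein's inequality and a union bound, there are samples such that, for all $m$ and all grid points $z$,
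\[
|\Delta_z(f_m-\hat f_m)|\leq C\log b\left[\left(\frac{\min(\epsilon_m,\sqrt\delta)\min(\epsilon_m,\delta)}{b\epsilon_m^p}\right)^{1/2}+\frac{\epsilon_m^{1-p}}b\right].
\]
If $1\leq p<3/2$, the bracket is at most $(\delta^{2-p}/b)^{1/2}+b^{-1/p}\leq2b^{-\alpha}$, where $\alpha=(7-2p)/6$. If $p<1$, it is at most $(\delta^{3/2-p}/b)^{1/2}+1/b\leq2b^{-\alpha}$, where $\alpha=1-p/3$. In both cases $\alpha\leq1/p$. So $e=f-\sum_m\hat f_m$ satisfies $|\Delta_ze|\leq Cb^{-\alpha}\log^2b$ on the grid.

Record the scheme, the functions $\hat f_m$, and the values of $e$ at the nodes to accuracy $b^{-\alpha}$. There are $\exp(O(b\log b))$ possible records. Since $e(z)=\sum_j\lambda_j(z)e(z_j)-\Delta_ze$, two functions $f$ with the same record differ by $O(b^{-\alpha}\log^2b)$ on the grid. As they are uniformly Lipschitz, the same holds on $Q$. Finally, $1/\alpha\to p_{\ell+1}$ as $p\downarrow p_\ell$, which proves the claim for $\ell+1$.
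\end{proof}

\subsection{Random functions in the chain}
For $k$ a power of two, let
\[
\Gamma_k(z)=k^{-3/2}\sum_{\xi\in\{0,\dots,k-1\}^3}\zeta_\xi e^{2\pi i\xi\cdot z},\qquad G_k=\operatorname{Re}\Gamma_k,
\]
where the real and imaginary parts of the $\zeta_\xi$ are independent standard Gaussians. The discrete Fourier transform is unitary. So for each $z$, the values of $G_k$ on $z+k^{-1}\{0,\dots,k-1\}^3$ are independent standard Gaussians. We also use the Salem--Zygmund bound $\E\|\Gamma_k\|_\infty\leq C\sqrt{\log2k}$ \cite[Chapter 6]{Kahane}. The $\B^\ell$ norm of a complex function means the sum of the norms of its real and imaginary parts.

\begin{lemma}\label{lem:random}
For $\ell\geq1$, $\E\|\Gamma_k\|_{\B^\ell}\leq C_\ell\,k^{3/p_\ell}\sqrt{\log2k}$.
\end{lemma}
\begin{proof}
For $\ell=1$ we use the Radon transform $\mathcal R$, as in \cite{Ongie}. If $v$ is smooth and supported in a fixed ball of $\R^3$, the inversion formula gives
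\[
v(z)=-\frac1{8\pi^2}\int_{\mathbb S^2}\int_\R\sigma(w\cdot z-s)\,\partial_s^4\mathcal Rv(w,s)\,ds\,dw.
\]
By the Cauchy--Schwarz inequality and the Fourier slice theorem, $\|v\|_{\B^1}\leq C\|\partial_s^4\mathcal Rv\|_{L^2}\leq C\|v\|_{H^3}$. Applying this to $\Gamma_k$ times a fixed cut-off gives $\E\|\Gamma_k\|_{\B^1}\leq Ck^3$.

For the induction step, fix a smooth, even, $2\pi$-periodic function $\tau$ that decreases strictly on $[0,\pi]$ and equals $\frac12-\sin\phi$ for $\arcsin\frac14\leq\phi\leq\arcsin\frac34$. For $|s|\leq\frac14$,
\[
\frac d{ds}\int_{-\pi}^\pi\sigma(\tau(\phi)+s)\cos\phi\,d\phi=\int_{\{\tau>-s\}\cap[-\pi,\pi]}\cos\phi\,d\phi=1+2s.
\]
Since $\tau$ is even and $\sigma$ is positively homogeneous, it follows that for $|v|\leq A/4$ and every angle $\theta$,
\[
v\cos\theta=\frac12\int_{-\pi}^\pi\big[\sigma(A\tau(\theta+\phi)+v)-\sigma(A\tau(\theta+\phi)-v)\big]\cos\phi\,d\phi.
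\]
Take $v\in\B^\ell$, $A=4\|v\|_\infty$ and $\theta=2\pi\xi\cdot z+\theta_0$ with $|\xi|_\infty\leq k$. By Taylor's formula, the ridge functions $\tau(\theta+\phi)$ have $\B^1$ norm $O(k^2)$ and depend continuously on $\phi$ in that norm. Hence
\begin{equation}\label{eq:modulate}
\|v\cos(2\pi\xi\cdot z+\theta_0)\|_{\B^{\ell+1}}\leq C_\ell\big(\|v\|_{\B^\ell}+k^2\|v\|_\infty\big).
\end{equation}
Let $m$ be the largest power of two with $m\leq k^{2p_\ell/3}$. Splitting the frequencies into cubes of side $m$ writes $\Gamma_k$ as $(m/k)^{3/2}$ times a sum of $(k/m)^3$ modulated copies of $\Gamma_m$. By \eqref{eq:modulate},
\[
\E\|\Gamma_k\|_{\B^{\ell+1}}\leq C(k/m)^{3/2}\big(m^{3/p_\ell}+k^2\big)\sqrt{\log2k}\leq Ck^{7/2-p_\ell}\sqrt{\log2k},
\]
and $7/2-p_\ell=3/p_{\ell+1}$.
\end{proof}

\subsection{Constructing the graph}
The point $t$ in the definition of genericity may depend on $z$. For this reason we construct $u$ and $T$ together.

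\begin{theorem}[Generic Graph]\label{thm:generic}
For every $\ell\geq0$ there are a lacunary Cantor set $T$ and a function $u\in\B^{\ell+1}$ of $z\in\R^3$ that is $\ell$-generic for $T$.
\end{theorem}
\begin{proof}
Fix $s>3/p_{\ell+1}$ and $p>p_\ell$ with $sp<3$. Start with $u_0=0$. At stage $n\geq1$, a trigonometric polynomial $u_{n-1}$ with $|u_{n-1}|\leq\frac14$ and the numbers $\rho_0,\dots,\rho_{n-1}$ are given, and hence so is $T_n$. For a large $k$ to be chosen, put
\[
u_n=u_{n-1}+k^{-s}G_k,\qquad\eta=\eta_n=8^{-n}k^{-s},\qquad\Phi_{j,c}(z)=(u_{n-1}(z)+j\eta,\,c,\,z),
\]
where $c\in T_n$ and $j$ is an integer with $|j|\leq16^n$. We require $16^n\eta_n\leq2^{-n}$.

The number of maps $\Phi_{j,c}$ and their $C^2$ norms are bounded independently of $k$. By Lemma~\ref{lem:entropy}, there is a set $\mathcal G_n\subset U^\ell$ with $\log|\mathcal G_n|\leq C_nk^{sp}=o(k^3)$ that has the following property. For each $g\in U^\ell$, some $\tilde g\in\mathcal G_n$ is within $\eta$ of $g$ on all the sets $\Phi_{j,c}([0,1]^3)$.

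Fix $\tilde g\in\mathcal G_n$ and $z\in[0,1]^3$. For each $c$, mark the smallest and the largest $j$ with $|\tilde g(\Phi_{j,c}(z))|\leq2\eta$, if there are any. Say that $\tilde g$ \emph{catches} $z$ if $|G_k(z)|>2^n$, or if the integer nearest to $8^nG_k(z)$ is within distance $n$ of a marked index. There are at most $2^{n+1}$ marks, and they do not depend on $G_k$. So this event has probability at most
\[
4^{-n}+2^{n+1}(2n+1)8^{-n}=(4n+3)4^{-n}=:\chi_n.
\]
The volume of the caught set is the average, over shifts, of the fraction of caught points in a shifted grid of $k^3$ points. On each grid these events are independent. By Hoeffding's exponential moment bound, averaged with Jensen's inequality, the volume exceeds $\chi_n+2^{-n}$ with probability at most $\exp(-2\cdot4^{-n}k^3)$.

By Lemma~\ref{lem:random}, $\E\|k^{-s}G_k\|_{\B^{\ell+1}}\to0$ as $k\to\infty$. A union bound and Markov's inequality therefore give a value of $k$ and a realisation of $G_k$ such that every $\tilde g\in\mathcal G_n$ catches a set of volume at most $\chi_n+2^{-n}$, and
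\[
\|u_n-u_{n-1}\|_{\B^{\ell+1}}+\|u_n-u_{n-1}\|_\infty\leq2^{-n-2}\min(1,\eta_1,\dots,\eta_{n-1}).
\]
We finish the stage by setting $\rho_n=\min(16^{-n}\rho_{n-1},\eta_n/2)$.

The $u_n$ converge in $\B^{\ell+1}$ to a function $u$ with $|u|\leq\frac14$ and $\|u-u_n\|_\infty\leq\eta_n/4$. To prove that it is generic, let $g\in U^\ell$ and choose its approximation $\tilde g_n\in\mathcal G_n$ at each stage. Suppose that $g(\cdot,t,z)$ vanishes at $u(z)$ with a non-zero right derivative, for some $t\in T$. Then there is $a>0$ such that
\begin{equation}\label{eq:growth}
|g(u(z)+x,t,z)|\geq ax\qquad\text{for }0\leq x\leq a.
\end{equation}
We show that $\tilde g_n$ catches $z$ for all large $n$. We may assume that $|G_k(z)|\leq2^n$. Let $j$ be the integer nearest to $8^nG_k(z)$ and let $c=c_n(t)$. The point $\Phi_{j,c}(z)$ is within $\eta$ of $(u(z),t,z)$, so $|\tilde g_n(\Phi_{j,c}(z))|\leq2\eta$. For $j+n<j'\leq16^n$ and large $n$, \eqref{eq:growth} gives
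\[
|\tilde g_n(\Phi_{j',c}(z))|\geq an\eta-2\eta>2\eta.
\]
Thus the largest mark for $c$ lies in $[j,j+n]$, and $z$ is caught. A non-zero left derivative is handled in the same way, using the smallest mark. The volumes of the caught sets tend to zero, so by Fatou's lemma such points $z$ form a null set.
\end{proof}

\section{Separation Theorem: Trees Cannot Always Share Weights}
We now apply the planar results to slices through the graph of $u$. For $L\geq2$ and $d\geq5$, take $u$ and $T$ from Theorem~\ref{thm:generic} with $\ell=L-2$. For $L=2$ and $d\geq3$, we may take $u(z)=z^2$ and any lacunary $T$. In both cases $u\in\B^{L-1}$ is $(L-2)$-generic for $T$. For $h\in C(X)$, define
\[
h_z(x,y)=h(x+u(z),y,z),\qquad(x,y)\in S,\quad z\in[0,1]^q.
\]
By Lemma~\ref{lem:control}, every slice of a function in $U^\ell$ is $3^\ell$-controlled.

\begin{lemma}\label{lem:tame}
If $h\in\W^\ell$ and $\ell\leq L-1$, then $h_z$ is tame for almost every $z$.
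\end{lemma}
\begin{proof}
This holds for $\ell=0$. Let $\ell\geq1$ and $h=\int\sigma(g)\,d\mu(g)$. Each $g\in U^{\ell-1}$ has tame slices for almost every $z$, by induction. It also belongs to $\W^{L-2}$, so genericity and Lemma~\ref{lem:neuron}(a) show that $\sigma(g_z)$ is tame for almost every $z$. The map $(g,z)\mapsto\sigma(g_z)$ is continuous and tameness is a Borel condition. By Fubini's theorem, for almost every $z$ the slice $\sigma(g_z)$ is tame for $|\mu|$-almost every $g$. For those $z$, the integral $h_z$ is tame.
\end{proof}

\begin{theorem}[Separation]\label{thm:main}
Let $\nu$ be a finite signed measure on $T$ with non-atomic part $\nu_{\mathrm{na}}$. The function $f_\nu$ in \eqref{eq:f} belongs to $\W^L$, and
\begin{equation}\label{eq:distance}
\frac{\|\nu_{\mathrm{na}}\|}{60\cdot3^L}\leq\inf_{h\in\N^L}\|f_\nu-h\|_{\W^L}\leq C\|\nu_{\mathrm{na}}\|,
\end{equation}
where $C$ does not depend on $\nu$. Moreover, $f_\nu\in\N^L$ if and only if $\nu$ is purely atomic.
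\end{theorem}
\begin{proof}
The functions $x-u(z)-|y-t|$, for $t\in T$, are bounded in $\B^{L-1}$ and depend continuously on $t$ in the uniform norm. Hence $\|f_\nu\|_{\W^L}\leq C\|\nu\|$. A purely atomic $\nu$ gives a measure concentrated on countably many of these functions, which is Radon in the norm topology. In that case $f_\nu\in\B^L=\N^L$. This proves the upper bound.

For the lower bound, let $h\in\N^L$. By Theorem~\ref{thm:sharing}, $h=\int\sigma(g)\,d\mu(g)$, where $\mu$ is concentrated on a set $E\subset U^{L-1}$ that is separable in the norm of $\W^{L-1}$. By Lemma~\ref{lem:tame} and Fubini's theorem, we can fix one $z$ such that $g_z$ is tame for $|\mu|$-almost every $g$.

Let $A$ be the set of all kinks of $g_z(0,\cdot)$, as $g$ ranges over a countable dense subset of $E$. The set $A$ is countable. For each $t$, the jump of the derivative of $g_z(0,\cdot)$ at $t$ is a linear functional on $\W^{L-1}$ of norm at most $2$. Therefore $A$ contains the kinks of $g_z(0,\cdot)$ for \emph{every} $g\in E$.

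Let $T'\subset T\setminus A$ be compact and non-empty, and put $\psi_j=\sigma(1-j\dist(\cdot,T'))$. These functions decrease to the indicator of $T'$. Define
\[
b_j(g)=\limsup_{n\to\infty}\int\psi_j\,d|\omega_n(\sigma(g_z))|.
\]
We claim that $b_j(g)\to0$ whenever $g\in E$ and $g_z$ is tame. If not, there are $\epsilon>0$ and $n_j\to\infty$ with $\int\psi_j\,d|\omega_{n_j}(\sigma(g_z))|\geq\epsilon$. As the $\psi_j$ decrease, a weak limit point of these measures gives mass at least $\epsilon$ to $T'$. This contradicts Lemma~\ref{lem:neuron}(b).

Let $\phi$ be continuous with $|\phi|\leq1$. We have $(f_\nu)_z=F_\nu$. Both parts of Lemma~\ref{lem:measure}, together with the reverse Fatou lemma, give
\[
\Big|\int\phi\psi_j\,d\nu\Big|=\lim_{n\to\infty}\Big|\int\phi\psi_j\,d\omega_n(F_\nu)\Big|
\leq60\cdot3^L\|f_\nu-h\|_{\W^L}+\int b_j\,d|\mu|.
\]
The last integral tends to zero as $j\to\infty$, by dominated convergence. Taking the supremum over $\phi$ and $T'$, we obtain
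\[
\|\nu_{\mathrm{na}}\|\leq|\nu|(T\setminus A)\leq60\cdot3^L\|f_\nu-h\|_{\W^L}.\qedhere
\]
\end{proof}

The Bernoulli product measures on $T\cong\{0,1\}^{\mathbb N}$ with parameters in $(0,1)$ are non-atomic and mutually singular. By \eqref{eq:distance}, they give an uncountable, uniformly separated family in the quotient of $\W^L$ by the closure of $\N^L$. This proves Theorem~\ref{thm:summary}.

Tree spaces satisfy an inverse approximation theorem: they contain the limits of finite networks of bounded path norm \cite{EW}. The corresponding statement for mean-field networks is false.

\begin{corollary}
Let $X$ be a cube, with $L$ and $d$ as in Theorem~\ref{thm:summary}. There are finite networks with $L$ hidden layers and path norm at most $1$ that converge uniformly to a function $f\notin\N^L$. The risk $\int_X|h-f|^2$ has infimum zero over the unit ball of $\N^L$, and this value is not attained anywhere in $\N^L$.
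\end{corollary}
\begin{proof}
Since $U^L$ is the closed convex hull of $\pm\sigma(U^{L-1})$, induction shows that finite networks of path norm at most $1$ are uniformly dense in $U^L$. Take $f=f_\nu/\|f_\nu\|_{\W^L}$ for a non-zero, non-atomic $\nu$.
\end{proof}

\section{Discussion}
The framework of \cite{HSB} allows different topologies on the parameter domains. Theorems~\ref{thm:sharing} and~\ref{thm:main} show that this choice changes the resulting set of functions. The uniform topology gives neural trees, and the norm topology gives mean-field networks. On a finite domain the two topologies agree, so the difference cannot be seen in a representer theorem.

The obstruction already occurs in a single link. The lower bound in \eqref{eq:distance} uses only that the inputs of the last hidden layer form a separable subset of $\W^{L-1}$. It therefore remains valid if those neurons share their immediate predecessors and all earlier layers are arbitrary trees.

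For our examples, one more layer removes the obstruction. Let $\nu$ be a probability measure, put $w=x-u(z)$, and define
\[
H=\int\big[\sigma(y-t+w)+\sigma(y-t-w)-2\sigma(y-t)\big]\,d\nu(t)=\int\sigma(|w|-|y-t|)\,d\nu(t).
\]
The inputs in the first integral lie in a three-dimensional subspace of $\B^{L-1}$, so $H\in\N^L$. Since $0\leq H\leq|w|$, we have $f_\nu=\sigma(H+w)-\sigma(w)\in\N^{L+1}$.

Some restriction on the dimension is necessary. On an interval, Lemma~\ref{lem:control} shows that every tree function has a derivative of bounded variation. It therefore belongs to $\W^1=\N^1$, in agreement with \cite{NN}. Our proof does not decide the case $L=d=2$, or the cases $L\geq3$ with $2\leq d\leq4$.

\section{Summary and outlook}
We asked whether the two infinite-width models of a deep network represent the same functions, and showed that the answer is negative at every depth beyond one hidden layer. Writing both models as kernel chains turned weight sharing into separability. Corners distributed over a Cantor set then gave a function that no separable last layer can produce.

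Besides the remaining low dimensions, two questions seem natural. The first is whether additional depth can always replace private predecessors, for instance whether $\W^L\subseteq\N^{L+1}$. The second concerns training. A mean-field gradient flow whose outputs approach one of our targets cannot converge to a network of finite path norm that represents it. It would be useful to understand how the weights of such a flow concentrate.

\end{document}
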